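# Which uncertainty bounds allow exact recursive minimax estimation for descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the disturbance bounds $\sum_k\varphi(w_k)\le1$ under which the minimax estimate and its error can be computed exactly, by a recursion of fixed dimension, for every linear time-varying descriptor system. For convex $\varphi$, and for a wide class of nonconvex $\varphi$, this is possible if and only if $\varphi$ is a positive definite quadratic form *in some neighbourhood of the origin*. In that case we construct a filter that stores $O(n^2)$ numbers for an $n$-dimensional state and needs no regularity, stability or observability assumption. This gives exact finite-dimensional filters for Huber's penalty and for simultaneous energy and amplitude bounds. In every other case there is a two-dimensional system for which the dimension of an exact filter must grow linearly with time. An example shows that the exponential constant in our bound cannot be avoided.

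## 1. Introduction

Descriptor systems couple difference equations with algebraic constraints. They model electrical networks, constrained mechanisms and economies, and in their noncausal, rectangular form they also cover systems with unknown inputs. If the disturbances are only known to lie in a given set, the measurements confine the state to an a-posteriori set, from which the minimax estimate and its error are read. An online observer has to do this from a record that does not grow with time.

Under an energy bound this can be done. Bertsekas and Rhodes [1] showed that the a-posteriori set is then an ellipsoid governed by a Riccati equation. Zhuk [2] obtained such a recursion for arbitrary noncausal descriptor systems and introduced the index of causality.

For other bounds the known methods give up either exactness or fixed size. Exact recursions for amplitude bounds propagate support functions [3] or polytopes [4]. Methods of fixed size propagate outer approximations, such as ellipsoids [5] or constrained zonotopes [6]. When a quadratic cost is combined with inequality constraints, moving horizon estimators approximate the cost of the past [7]. In the dual control problem the constraints become inactive after a finite time, but this is a result for stabilizable time-invariant systems, and the time depends on the system [8]. As far as we know, quadratic bounds were the only ones known to admit an exact recursion of fixed dimension for all linear systems.

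In this paper we find the additive bounds with this property. One might expect only the quadratic ones, because for Bayesian filters finite dimension forces an exponential family [9, 10]. The answer is different: the penalty must be quadratic near zero, and its shape elsewhere does not matter. The reason is that only $O(n)$ past disturbances ever need to leave the quadratic zone, whatever the present state and the future data. They can be identified by linear algebra, and all others can be merged into a quadratic form without error.

For static regression it is a familiar idea to keep the rows of large leverage [11] or to discard provably inactive terms [12]. With dynamics one round of this is not enough, since fixing one disturbance raises the leverage of others. We control this cascade by an energy-increment argument of the kind used for regularity lemmas [13]. The converse uses the dimension counting behind the Darmois–Koopman–Pitman theorem [9] and the standard way of separating ridge functions [14]. Polynomial penalties have finite sufficient statistics in static models, so they need a separate, dynamic construction.

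## 2. Minimax estimation problem

Let the state $x_k\in\mathbb R^n$ and the measurement $y_k$ satisfy
$$
F_kx_k-C_kx_{k-1}=B_kw_k,\qquad y_k=H_kx_k+D_kw_k,\qquad k=1,2,\dots, \tag{1}
$$
with $x_0$ unknown. The matrices are arbitrary, and their numbers of rows may depend on $k$. An initial condition corresponds to $C_1=0$. The disturbance $w_k$ consists of finitely many *blocks* $w_{k,i}\in\mathbb R^d$, and its total *cost* is bounded:
$$
\sum_{k,i}\varphi(w_{k,i})\le1. \tag{2}
$$

We call $\varphi:\mathbb R^d\to[0,+\infty]$ *admissible* if it is lower semicontinuous, $\varphi(0)=0$, the set $\{\varphi\le1\}$ is bounded, and at least one of the following holds:

- (a) $\varphi$ is convex and finite on a nonempty open set;
- (b) $\varphi$ is finite and continuous near $0$ and vanishes only at $0$.

Amplitude bounds are included, as penalties with the values $0$ and $+\infty$. We call $\varphi$ *locally quadratic* if it equals a positive definite quadratic form in a neighbourhood of $0$.

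Given $y_1,\dots,y_N$, let $V_N(x)$ be the least cost of a solution of (1), (2) on the first $N$ steps with $x_N=x$. If there is no such solution, put $V_N(x)=+\infty$. The *a-posteriori set* is $X_N=\{V_N<+\infty\}$. The data are *consistent* if $X_N\ne\emptyset$.

**Definition 1** (cf. [2]). For consistent data, the *minimax error* $\hat\sigma(\ell,N)$ is half the diameter of $\{(\ell,x):x\in X_N\}$. When it is finite, the *minimax estimate* of $(\ell,x_N)$ is the mean of the supremum and the infimum of this set. The *index of causality* is $I_N=\dim\{\ell:\hat\sigma(\ell,N)<+\infty\}$.

Call a map *piecewise continuous* if its domain is a countable union of closed sets on each of which it is continuous. This class is closed under composition and contains all semialgebraic maps. Some such restriction is needed in the next definition, since otherwise one real number could encode all the data.

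**Definition 2.** An *exact filter of dimension $m$ up to time $N$* is a recursion
$$
\zeta_0=0,\qquad \zeta_k=\Theta_k(\zeta_{k-1},y_k)\in\mathbb R^m,\qquad k\le N,
$$
with piecewise continuous $\Theta_k$, such that for consistent data $\zeta_k$ determines the minimax errors and estimates at time $k$ in all directions. The maps $\Theta_k$ may depend on the whole system, and the decoding is unrestricted.

We now describe the filter for an admissible, locally quadratic $\varphi$. After a linear change of coordinates in $\mathbb R^d$, there are $\kappa>0$ and $L\ge1$ such that
$$
\varphi(z)=\|z\|^2,\qquad \varphi(u)\ge2(z,u)-\|z\|^2,\qquad \|u\|^2\le L\varphi(u) \tag{3}
$$
whenever $\|z\|\le\kappa$ and $\varphi(u)\le1$. This is checked in the Appendix. Put
$$
K=L/\kappa^2,\qquad J=\lfloor6K\rfloor .
$$

A *summary with $s$ blocks* is an affine subspace $\mathcal A$, possibly empty, of $\mathbb R^n\times(\mathbb R^d)^s\times\mathbb R^p$. We write its points as $(x,\omega)$, where $\omega=(\omega_1,\dots,\omega_s,v)$, and give them the cost $\sum_i\varphi(\omega_i)+\|v\|^2$. The *value* of $\mathcal A$ at $x$ is the least cost not exceeding $1$ of a point $(x,\omega)\in\mathcal A$, or $+\infty$ if there is none.

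Start from $\mathcal A_0=\mathbb R^n$, with $s=p=0$, and obtain $\mathcal A_k$ from $\mathcal A_{k-1}$ in three steps.

*Step 1 (extension).* Adjoin $x_k$, the blocks of $w_k$ and the equations (1), and project out $x_{k-1}$. Call the result $\mathcal A$. If it is empty, put $\mathcal A_k=\emptyset$, with no blocks.

*Step 2 (selection).* Let $Z_{-1}$ be the linear span of all $\omega$ that occur in $\mathcal A$, and put $\pi_{-1}(i)=0$. For $j=0,1,\dots$ define
$$
\begin{aligned}
S_j&=\{i:\pi_{j-1}(i)\ge1\},\\
Z_j&=\{\omega:(0,\omega)\in\mathcal A-\mathcal A,\ \ \omega_i=0\text{ for }i\in S_j\},\\
\pi_j(i)&=2\pi_{j-1}(i)+\tau_j(i).
\end{aligned} \tag{4}
$$
Here $\tau_j(i)$ is the trace of the $i$-th diagonal $d\times d$ block of the orthogonal projector $P_j$ onto $Z_{j-1}\cap Z_j^\perp$. The sets $S_j$ increase and the spaces $Z_j$ decrease. The computation stops at $S_J$.

*Step 3 (merging).* Move every block outside $S_J$ into $v$, so that its cost becomes quadratic. For each value of $x$ and of the remaining blocks keep only the shortest $v$. This $v$ is an affine function of them, so it lies in a fixed subspace of dimension at most $n+d|S_J|+1$. Write it in an orthonormal basis of that subspace. The result is $\mathcal A_k$.

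Our main result is the following dichotomy. The constants $C_\varphi$ depend only on $\varphi$.

**Theorem 1** (exact recursive estimation). *Let $\varphi$ be admissible.*

*(i) Suppose $\varphi$ is locally quadratic. Then for every system (1), all data and all $N$, the summary $\mathcal A_N$ has value $V_N$ and has at most*
$$
(n+1)(d+2)^{6K}
$$
*blocks. It is an exact filter of dimension at most $C_\varphi n^2$ for all time. The $k$-th update uses only $\mathcal A_{k-1}$, $y_k$ and the matrices with index $k$. Its number of operations is at most $C_\varphi$ times the cube of the largest dimension of these matrices.*

*(ii) Suppose $\varphi$ is not locally quadratic. Then there is a system (1) with $n=2$ and at most one block per step such that, for all $N$, every exact filter up to time $N$ has dimension at least $N/8-C_\varphi$.*

In case (ii) an exact filter saves at most a constant factor over storing all the measurements. This applies to amplitude bounds alone, to $|w|^q$ with $q\ge1$, $q\ne2$, and to smooth penalties such as $\log\cosh w$ and $w^2+w^4$.

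**Corollary 1** (energy and amplitude bounds). *For scalar blocks subject to $\sum w_{k,i}^2\le K$ and $|w_{k,i}|\le1$, every system has an exact filter of dimension $O(3^{12K}n^2)$. For each $K\ge4$ there is a system with $n\le K$ that requires dimension at least $2^{K/2-2}$.*

**Corollary 2** (Huber's penalty [15]). *Let $0<\delta\le1$, and let $\varphi(w)=\|w\|^2$ for $\|w\|\le\delta$ and $\varphi(w)=2\delta\|w\|-\delta^2$ otherwise. Then Theorem 1(i) applies. Moreover, Step 2 can be replaced by a semialgebraic rule that keeps at most $(C/\delta)^{3n+5}$ blocks, with $C$ absolute.*

**Corollary 3** (several bounds). *Let $\varphi_1,\dots,\varphi_b$ be closed convex nonnegative functions with admissible sum. For $\beta\in[0,1]^b$ let $X_N^\beta$ be the a-posteriori set under the bounds $\sum_{k,i}\varphi_l(w_{k,i})\le\beta_l$, $l=1,\dots,b$. The following are equivalent:*

1. *every system has a piecewise continuous recursion of fixed dimension whose state determines all the sets $X_N^\beta$, empty or not;*
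2. *near $0$ we have $\varphi_l=c_lq$ for a single positive definite form $q$ and constants $c_l\ge0$, not all zero.*

In particular, separate energy bounds on the input and on the measurement noise fail this test.

**Remark 1.** For consistent data, $X_N$ is the sum of a bounded set and the subspace $\{x:(x,0)\in\mathcal A_N-\mathcal A_N\}$, so $I_N$ is the codimension of this subspace. If $\varphi$ is quadratic everywhere, Step 3 may merge all blocks. The summary is then a single quadratic function of $x$, which for the model of [2] is the function propagated there.

**Remark 2.** We count real numbers and exact operations, as is usual for Riccati recursions, and make no claim about rounding errors. Reading an estimate from $\mathcal A_N$ is an optimization problem whose size does not depend on $N$, and it is convex when $\varphi$ is. We do not know whether the bound in Corollary 1 can be made polynomial in $K$ for fixed $n$.

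## 3. Example

Take scalar blocks with $\sum w_{k,i}^2\le K$ and $|w_{k,i}|\le1$. In a static regression $y_k=(h_k,x)+w_k$ the noise vector lies in a subspace of dimension at most $n+1$. Hence $w_k^2\le K\tau_0(k)$, where the leverages $\tau_0(k)$ sum to at most $n+1$. So at most $(n+1)K$ amplitude constraints can cut the energy ellipsoid.

A descriptor system can make exponentially many constraints matter. Let $K\ge4$, $r=\lfloor K/2\rfloor-1$ and $\varepsilon=2^{-r-1}$. Introduce an unknown $z\in\mathbb R^r$ and an unknown number $a_\alpha$ for each word $\alpha$ of length at most $r$ in the letters $\pm1$. Let the measurements impose
$$
w_{\alpha e}=a_\alpha+\varepsilon(ez_j-a_{\alpha e}),\qquad w'_\sigma=a_\sigma+\xi_\sigma .
$$
Here $e=\pm1$, the word $\alpha$ has length $j-1<r$, the word $\sigma$ has length $r$, and the $2^r$ numbers $\xi_\sigma$ are data.

This is a system (1) with $n=2r+1\le K$. Visit the words in depth-first order, and let the state hold $z$ and one register for each word length. On reaching a word of length $j\ge1$, the state equation leaves register $j$ free and keeps everything else. Let $N$ be the final time.

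Fix $\sigma=\sigma_1\dots\sigma_r$. Telescoping along its prefixes gives
$$
(\ell_\sigma,x_N):=a_\emptyset+\sum_{j=1}^r\varepsilon^j\sigma_jz_j
=\sum_{j=1}^r\varepsilon^{j-1}w_{\sigma_1\dots\sigma_j}+\varepsilon^r(w'_\sigma-\xi_\sigma)
\le\sum_{j=0}^r\varepsilon^j-\varepsilon^r\xi_\sigma . \tag{5}
$$

Equality is attained for all small $\xi$. For $\xi=0$ take $z=\sigma$, put $a_\alpha=1$ on the prefixes of $\sigma$, and put $a_\alpha=0$ elsewhere. The $r+1$ disturbances in (5) equal $1$. Another $r$ equal $1-\varepsilon$, at most $2^{r+1}$ equal $\pm\varepsilon$, and the rest vanish. The energy is less than $2r+2\le K$. For small $\xi$, adjust the $a_\alpha$ along the prefixes so that the disturbances in (5) stay equal to $1$. All other inequalities remain strict.

Thus the minimax estimate plus the minimax error in the direction $\ell_\sigma$ reveals $\xi_\sigma$. By Lemma 3 below, every exact filter has dimension at least $2^r\ge2^{K/2-2}$.

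## Appendix A. Proofs

We use the following consequence of lower semicontinuity and the boundedness of $\{\varphi\le1\}$. If $\varphi$ vanishes only at $0$, then
$$
\inf_{\|u\|\ge\delta}\varphi(u)>0\quad\text{for every }\delta>0. \tag{6}
$$

### Proof of Theorem 1(i)

A convex locally quadratic $\varphi$ vanishes only at $0$, so (6) holds under either (a) or (b). Choose coordinates in which $\varphi(z)=\|z\|^2$ for $\|z\|\le\delta$. Let $\mu>0$ be a lower bound for the infimum in (6), and let $R>0$ bound the norm on $\{\varphi\le1\}$. Then (3) holds with
$$
\kappa=\min\{\delta,\mu/(2R)\},\qquad L=\max\{1,R^2/\mu\}.
$$
Indeed, this is clear for $\|u\|\le\delta$. Otherwise $2(z,u)\le\mu\le\varphi(u)$ and $\|u\|^2\le L\mu$.

The selection (4) has the following two properties.

**Lemma 1.** $|S_J|\le(n+1)(d+2)^J$.

**Lemma 2.** *Let $(x,\omega)\in\mathcal A$ and $\|\omega\|^2\le L$. Then there are $j\in\{0,\dots,J\}$ and $(x,\omega')\in\mathcal A$ such that*
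$$
\omega'_i=\omega_i\ \ (i\in S_j),\qquad \|\omega'_i\|\le\kappa\ \ (i\notin S_j),\qquad(\omega',\omega-\omega')=0 .
$$

Assume inductively that $\mathcal A_{k-1}$ has value $V_{k-1}$. Costs are nonnegative. Hence both $V_k(x)$ and the value of $\mathcal A$ at $x$ equal the least value not exceeding $1$ of
$$
V_{k-1}(x_{k-1})+\sum_i\varphi(w_{k,i})
$$
subject to the $k$-th equations (1) and $x_k=x$. So $\mathcal A$ has value $V_k$.

For a set of blocks $T\supset S_J$ put
$$
c_T(\omega)=\sum_{i\in T}\varphi(\omega_i)+\sum_{i\notin T}\|\omega_i\|^2+\|v\|^2 .
$$
The cost before merging corresponds to $T=\{1,\dots,s\}$, and the cost after merging to $T=S_J$.

Suppose that $(x,\omega)\in\mathcal A$ and $c_T(\omega)\le1$. By (3), $\|\omega\|^2\le L$, so Lemma 2 provides $j$ and $\omega'$. For $i\notin S_j$ the $i$-th term of $c_T(\omega')$ is $\|\omega'_i\|^2$, while the $i$-th term of $c_T(\omega)$ is at least
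$$
\|\omega'_i\|^2+2(\omega'_i,\omega_i-\omega'_i).
$$
This follows from (3) if $i\in T$, and from the convexity of the square otherwise. The same inequality holds for the $v$-term. The blocks in $S_j$ do not change. Summing, we obtain
$$
c_T(\omega)\ge c_T(\omega')+2(\omega',\omega-\omega')=c_T(\omega'). \tag{7}
$$

All blocks of $\omega'$ outside $S_J$ have norm at most $\kappa$, so $c_T(\omega')$ does not depend on $T$. Applying (7) to each of the two choices of $T$ shows that merging neither raises nor lowers the value. Passing to the shortest $v$ does not change it either. Hence $\mathcal A_k$ has value $V_k$.

Lemma 1 bounds the number of blocks. Thus $\mathcal A_k$ is an affine subspace of a space of dimension $O_\varphi(n)$, and $O_\varphi(n^2)$ numbers describe it. An update consists of $O(J+1)$ eliminations, orthogonalizations and matrix products. They use only arithmetic, square roots and sign tests. So the update is semialgebraic and has the stated cost. ∎

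### Proof of Theorem 1(ii)

We need a dimension count and a description of the penalties that are not locally quadratic.

**Lemma 3.** *Let the data $y_1,\dots,y_T$ depend continuously on $\xi$ in a nonempty open subset of $\mathbb R^r$. If the state $\zeta_T\in\mathbb R^m$ of a piecewise continuous recursion determines $\xi$, then $m\ge r$.*

For $a,u\in\mathbb R^d$ write $\psi(t)=\varphi(a+tu)$, and consider four properties.

- (W) For every $\eta>0$ there are $a,u$ with $\psi\le\eta$ on $[-1,0]$ and $\psi=+\infty$ on $(0,\infty)$.
- (N) For every $\eta>0$ there are $a,u$ such that on $[-1,1]$ the function $\psi$ is continuous, at most $\eta$, and not a polynomial.
- (P) Condition (b) holds, and for $a=0$ and some $u$ the function $\psi$ agrees near $0$ with a polynomial of degree at least $3$.
- (R) There are $u_0\ne0$ and $\gamma\in(0,1]$ such that, for each $c\in[0,\gamma]$, the largest $t$ with $\varphi(tu_0)\le c$ satisfies $\varphi(tu_0)=c$.

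**Lemma 4.** *If $\varphi$ is admissible and not locally quadratic, then (W) holds, or (R) holds together with (N) or (P).*

For each $r\ge3$ we construct a system with $n=2$ and length at most $2r+C_\varphi$ that forces dimension at least $r$.

*Reading the value function.* Suppose (R) holds, and let $\nu=\lceil1/\gamma\rceil$. After a time $T$ append the following steps. First keep the state and measure it without noise. Then replace it by $(t,0)$ with $t$ free, and make $\nu$ measurements $y_k=w_k-tu_0$ of this constant state.

Let $V_T(x)\le1$. Give the first appended measurement the value $x$ and the others the value $0$. These data are consistent, and the final a-posteriori set is
$$
\{(t,0):\ \nu\varphi(tu_0)\le1-V_T(x)\}.
$$
By (R) its largest $t$ determines $V_T(x)$. This $t$ is the sum of a minimax estimate and its error. Consequently, two records with the same $\zeta_T$ have the same $V_T(x)$ at every $x$ where both values are finite. We append these steps in cases (N) and (P).

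In cases (W) and (N) take $\eta=1/r$. Let $x\in\mathbb R^2$ be an unknown constant state, and let $y_k=w_k-(h_k,x)u$ for $k\le T=r$, with unit vectors $h_k$. For the data $y_k=a+\xi_ku$ the cost is
$$
\sum_{k=1}^r\psi\bigl(\xi_k+(h_k,x)\bigr). \tag{8}
$$

*Case (W).* Let the $h_k$ be the outer normals of a regular $r$-gon, and let all $\xi_k$ be close to $-1/4$. The cost is infinite outside the polygon $\{x:(h_k,x)\le-\xi_k\text{ for all }k\}$. On the polygon all arguments in (8) lie in $[-1,0]$, so the cost is at most $1$. Thus $X_r$ is this polygon, and $\max_{X_r}(h_k,x)=-\xi_k$. Lemma 3 gives $m\ge r$.

*Case (N).* Take the $h_k$ pairwise nonparallel. Let $\theta$ be a smooth radial probability density with compact support in $\|x\|<\varepsilon$. Let $\psi_\varepsilon$ be the convolution of $\psi$ with the one-dimensional marginal of $\theta$. It is smooth on $(-1+\varepsilon,1-\varepsilon)$.

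If $\psi_\varepsilon^{(r-1)}$ were constant for all small $\varepsilon$, then $\psi$ would be a locally uniform limit on $(-1,1)$ of polynomials of degree less than $r$, and hence a polynomial. So we can fix $\varepsilon$ and an open interval $I\subset(-1+\varepsilon,1-\varepsilon)$ on which $\psi_\varepsilon^{(r-1)}$ is injective.

For $\xi\in I^r$ and $\|x\|\le\varepsilon$ the sum (8) is at most $1$, so it equals $V_r(x)$. Therefore $\zeta_r$ determines, for $x$ near $0$, the function
$$
(V_r*\theta)(x)=\sum_k\psi_\varepsilon\bigl(\xi_k+(h_k,x)\bigr).
$$
For each $j\ne k$ differentiate it once in the direction orthogonal to $h_j$. At $x=0$ the result is a fixed nonzero multiple of $\psi_\varepsilon^{(r-1)}(\xi_k)$. Hence $\zeta_r$ determines $\xi$, and $m\ge r$.

*Case (P).* Let $g$ be the polynomial that agrees with $\psi$ near $0$. It has a strict local minimum at $0$. Choose $\varepsilon>0$ so that $\psi=g$ on $[-\varepsilon,\varepsilon]$ and $g''>0$ there, except possibly at $0$. By (6) there is $\mu\in(0,1]$ with $\psi(t)\ge\mu$ for $|t|\ge\varepsilon$.

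The state is $(z,t)$. For $k=1,\dots,r$ use two steps:

- at step $2k-1$ keep $z$ (set $z=0$ if $k=1$), and let $t$ take a new free value $t_k$;
- at step $2k$ keep $t$, and add $kt_k$ to $z$.

At both steps measure $w-tu$, with the data $0$ and $\xi_ku$ respectively. At step $T=2r+1$ keep $z$ and set $t=0$. Then, whenever the right side is at most $1$,
$$
V_T(z,0)=\min\Bigl\{\sum_k\bigl[\psi(t_k)+\psi(t_k+\xi_k)\bigr]:\ \sum_kkt_k=z\Bigr\}. \tag{9}
$$

Fix $c\in(0,\varepsilon)$ with $rg(c)<\mu$. The function $g(t)+g(t+c)$ has a critical point in $(-c,0)$, where its value is at most $g(c)$ and its second derivative is positive. So near $(\lambda,s)=(0,c)$ the equation
$$
g'(t)+g'(t+s)=\lambda
$$
has an analytic solution $t=f(\lambda,s)$ through this point, with $\partial f/\partial\lambda>0$.

For $\lambda$ near $0$ and $\xi$ near $\xi^0=(c,\dots,c)$ put $t_k=f(k\lambda,\xi_k)$ and $z=\sum_kkt_k$. Since $\partial z/\partial\lambda>0$, we may use $(z,\xi)$ as local coordinates. These $t_k$ satisfy the Lagrange conditions for (9), and their cost is less than $\mu$. Every competitor of cost less than $\mu$ has all its arguments in $(-\varepsilon,\varepsilon)$, where $\psi$ is convex. So these $t_k$ are optimal.

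It follows that $V_T(z,0)$ is locally analytic in $(z,\xi)$. Differentiating with $z$ fixed gives
$$
\frac{\partial V_T}{\partial\xi_k}\Big|_{\xi=\xi^0}=\rho(k\lambda),\qquad\text{where }\rho(\lambda)=g'\bigl(f(\lambda,c)+c\bigr).
$$

The function $\rho$ is not a polynomial. Otherwise $g'(t+c)=\rho\bigl(g'(t)+g'(t+c)\bigr)$ would be a polynomial identity. Comparing degrees and leading coefficients, $\rho$ would be affine with slope $1/2$. Then $g'(t+c)-g'(t)$ would be constant, which is impossible because $\deg g'\ge2$ and $c\ne0$.

Thus $\rho$ has infinitely many nonzero Taylor coefficients. A relation $\sum_kb_k\rho(k\lambda)=0$ gives $\sum_kb_kk^j=0$ for infinitely many $j$, and so all $b_k=0$. The $r$ partial derivatives are therefore linearly independent functions of $z$. Hence there are points $z^1,\dots,z^r$ for which the map $\xi\mapsto(V_T(z^i,0))_{i\le r}$ has a nonsingular Jacobian at $\xi^0$. This map is injective near $\xi^0$ and is determined by $\zeta_T$. Again $m\ge r$.

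*A single system.* After padding with idle steps, we have for every large $M$ a system of length $M$ that forces $m\ge M/2-C_\varphi$. Its first step does not involve the preceding state. Concatenate these systems for $M=2^i$, $i\ge i_0$. If the earlier segments receive zero data, they can be explained at zero cost and do not affect the current segment. For large $N$ the first $N$ steps contain a whole segment of length at least $N/4$. This gives $m\ge N/8-C_\varphi$. ∎

### Proof of Lemma 1

Put $\Pi_j=\sum_i\pi_j(i)$, so that $|S_j|\le\Pi_{j-1}$. Since $S_0=\emptyset$, we have
$$
\dim Z_{-1}\le\dim(\mathcal A-\mathcal A)+1\le\dim Z_0+n+1 .
$$
Hence $\Pi_0\le\operatorname{rank}P_0\le n+1$.

For $j\ge1$ the space $Z_j$ is cut out of $Z_{j-1}$ by at most $d|S_j|$ linear equations. Therefore
$$
\Pi_j\le2\Pi_{j-1}+\operatorname{rank}P_j\le(d+2)\Pi_{j-1},
$$
and the claim follows. ∎

### Proof of Lemma 2

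Continue (4) for all $j\ge0$. Put $\Delta^l=P_l\omega$ and $\omega^j=\Delta^0+\dots+\Delta^j$. The $\Delta^l$ are mutually orthogonal, so $\sum_l\|\Delta^l\|^2\le L$.

Since $\omega\in Z_{-1}$, the difference $\omega-\omega^j$ is the orthogonal projection of $\omega$ onto $Z_j$. Hence
$$
(x,\omega^j)\in\mathcal A,\qquad \omega^j_i=\omega_i\ \ (i\in S_j),\qquad(\omega^j,\omega-\omega^j)=0 .
$$
It remains to find $j\le J$ for which $m_j=\max_{i\notin S_j}\|\omega^j_i\|^2$ is at most $\kappa^2$. An empty maximum is taken to be $0$.

The $d$ rows of $P_l$ that belong to block $i$ have squared Frobenius norm $\tau_l(i)$. As $\Delta^l=P_l\Delta^l$, we get $\|\Delta^l_i\|\le\tau_l(i)^{1/2}\|\Delta^l\|$. Also $\pi_j(i)=\sum_{l\le j}2^{j-l}\tau_l(i)$. The Cauchy–Schwarz inequality now gives
$$
\|\omega^j_i\|^2\le\pi_j(i)\,e_j,\qquad\text{where } e_j=\sum_{l\le j}2^{l-j}\|\Delta^l\|^2 .
$$
If $i\notin S_{j+1}$, then $\pi_j(i)<1$, and so $\|\omega^j_i\|^2\le e_j$. If $i\in S_{j+1}\setminus S_j$, then $\omega^j_i=\omega_i-\Delta^{j+1}_i$. Combining the two cases,
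$$
m_j\le e_j+2\sum_{i\in S_{j+1}\setminus S_j}\|\omega_i\|^2+2\|\Delta^{j+1}\|^2 .
$$
When summed over $j\ge0$, each of the three terms contributes at most $2L$. So some $j\le J$ has $m_j\le6L/(J+1)\le\kappa^2$, and we take $\omega'=\omega^j$. ∎

### Proof of Lemma 3

The map $\xi\mapsto\zeta_T$ is injective and piecewise continuous. By Baire's theorem it is continuous on some ball in $\mathbb R^r$. By invariance of domain, $m\ge r$. ∎

### Proof of Lemma 4

First assume (a). Let $b$ be an interior point of the domain $\{\varphi<+\infty\}$. If $0$ is not an interior point, then $\varphi(-tb)=+\infty$ for $t>0$, while $\varphi(tb)\le t\varphi(b)$ for $t\in[0,1]$. So (W) holds with $a=0$ and $u=-\varepsilon b$.

Suppose next that $\varphi$ has a zero other than $0$. Let $a$ be the last zero on the ray through it. If $\varphi(ta)=+\infty$ for all $t>1$, then (W) holds with $u=a$. Otherwise $\varphi(ta)$ is continuous near $t=1$, zero on $[0,1]$, and positive and nondecreasing for $t>1$. Then (N) holds with $u=\varepsilon a$, and (R) holds with $u_0=a$.

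In the remaining convex case $\varphi$ satisfies (b), so we now assume (b). By (6), small sublevel sets lie inside a ball on which $\varphi$ is continuous. This gives (R).

Suppose (N) fails. Then there is a closed cube $U$ centred at $0$ on which $\varphi$ is continuous and is a polynomial along every segment. We show by induction on $d$ that any such function is a polynomial on $U$.

Write $U=U'\times I$. By the induction hypothesis each $\varphi(\cdot,t)$ is a polynomial on $U'$. The closed sets $\{z\in U':\deg\varphi(z,\cdot)\le j\}$ cover $U'$, so one of them contains a nonempty open set $O$. Lagrange interpolation in $t$ at $j+1$ nodes gives a polynomial $G(z,t)$ that equals $\varphi$ on $O\times I$. For each $t$ the polynomials $G(\cdot,t)$ and $\varphi(\cdot,t)$ agree on $O$, and hence on $U'$.

If $\deg G\le2$, the strict minimum $G(0)=0$ makes $G$ a positive definite form, which is excluded. So $\deg G\ge3$, and (P) holds for any $u$ at which the leading homogeneous part of $G$ does not vanish. ∎

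### Proof of Corollary 1

Divide the disturbances by $\sqrt K$. Then $\varphi(w)=w^2$ for $|w|\le K^{-1/2}$, and $\varphi(w)=+\infty$ otherwise. So (3) holds with $\kappa=K^{-1/2}$ and $L=1$, and the summary has at most $(n+1)3^{6K}$ blocks. The lower bound was proved in Section 3. ∎

### Proof of Corollary 2

Only the second claim needs proof. If $\mathcal A$ has no point of cost at most $1$, replace it by the empty summary. Otherwise call $\omega$ *optimal* if its cost is at most $2$ and it minimizes the cost over $\{\omega:(x,\omega)\in\mathcal A\}$ for some $x$. Keep the set $S$ of those $i$ for which $\|\omega_i\|>\delta$ at some optimal $\omega$. This rule is semialgebraic by the Tarski–Seidenberg theorem.

Let $W(x)$ and $\widetilde W(x)$ be the minimal costs before and after merging, without truncation at $1$. Both are finite convex functions on the same affine set. At an optimal $\omega$, merging changes neither the cost nor its gradient. Hence $\widetilde W=W$ on $\{W\le2\}$.

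If $W(x)>2$, join $x$ to a point where $W\le1$. On this segment there is a point with $W=\widetilde W=2$, so $\widetilde W(x)\ge2$ by convexity. Thus merging preserves the value.

To bound $|S|$, let $\lambda$ be half the gradient of the cost at an optimal $\omega$. Its block $\lambda_i$ is the projection of $\omega_i$ onto the ball of radius $\delta$, and its last component is $v$. We have $\lambda\perp Z_0$, $\|\lambda\|^2\le2$ and $\|\omega\|\le\sqrt2+2/\delta\le4/\delta$. Projections onto convex sets are firmly nonexpansive, so any two optimal points satisfy
$$
\|\lambda-\lambda'\|^2\le(\omega-\omega',\lambda-\lambda')=\bigl(\omega-\omega',P_0(\lambda-\lambda')\bigr)\le\frac8\delta\|P_0(\lambda-\lambda')\| .
$$

The vectors $P_0\lambda$ lie in a ball of radius $\sqrt2$ and dimension at most $n+1$. Cover it by $(C/\delta^3)^{n+1}$ cells of diameter at most $\delta^3/32$. Within one cell $\|\lambda-\lambda'\|\le\delta/2$. So every block that the cell contributes to $S$ has $\|\lambda'_i\|\ge\delta/2$ for one fixed representative $\lambda'$. There are at most $8/\delta^2$ such blocks per cell. ∎

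### Proof of Corollary 3

Assume 2. After renumbering and changing coordinates, $c_1=1$ and $q(w)=\|w\|^2$. Give a summary the $b$ costs $\sum_i\varphi_l(\omega_i)+c_l\|v\|^2$. The function $\varphi_1$ is admissible and supplies the constant $L$. For a common small $\kappa$, convexity gives
$$
\varphi_l(u)\ge c_l\bigl(2(z,u)-\|z\|^2\bigr)\quad\text{for }\|z\|\le\kappa .
$$
So the point $\omega'$ of Lemma 2 satisfies (7) for all $b$ costs at once. The proof of Theorem 1(i) then shows that $\mathcal A_N$ determines every $X_N^\beta$.

Assume 1. For weights $\alpha_l\ge1$ the function $\sum_l\alpha_l\varphi_l$ is admissible. Its a-posteriori set is the union of the $X_N^\beta$ with $\sum_l\alpha_l\beta_l\le1$. By Theorem 1(ii) it is locally quadratic. Subtracting two such sums shows that each $\varphi_l$ equals a quadratic form $q_l$ near $0$, and $q=\sum_lq_l$ is positive definite.

Suppose some $q_l$ is not a multiple of $q$. Choose coordinates in which $q(w)=\|w\|^2$ and $q_l$ is diagonal, with first two entries $\mu_1\ne\mu_2$. At step $k$ measure $kw_k^{(1)}+w_k^{(2)}$, with a small positive datum $\xi_k$. Measure the remaining coordinates of $w_k$ as well, with datum $0$.

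The set of $\beta$ with $X_N^\beta\ne\emptyset$ determines, for each $\theta\in[0,1]$, the least possible value of $\beta_1+\dots+\beta_b+\theta\beta_l$. For small $\xi$, convexity allows us to compute this minimum within the quadratic zone. It equals
$$
(1+\theta\mu_1)\sum_{k=1}^N\frac{\xi_k^2}{k^2+t},\qquad t=\frac{1+\theta\mu_1}{1+\theta\mu_2}.
$$
Since $t$ ranges over a nondegenerate interval, these values determine $\xi$. Lemma 3 gives $m\ge N$ for every $N$, which contradicts 1. ∎

## References

1. D. P. Bertsekas, I. B. Rhodes, Recursive state estimation for a set-membership description of uncertainty, *IEEE Trans. Automat. Control* 16 (1971).
2. S. M. Zhuk, Recursive state estimation for noncausal discrete-time descriptor systems under uncertainties, arXiv preprint, November 2007.
3. H. S. Witsenhausen, Sets of possible states of linear systems given perturbed observations, *IEEE Trans. Automat. Control* 13 (1968).
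4. R. Hill, Y. Luo, U. Schwerdtfeger, Exact recursive updating of uncertainty sets, arXiv:1612.04918.
5. F. C. Schweppe, Recursive state estimation: unknown but bounded errors and system inputs, *IEEE Trans. Automat. Control* 13 (1968).
6. B. S. Rego, D. M. Raimondo, G. V. Raffo, Set-based state estimation and fault diagnosis of linear discrete-time descriptor systems using constrained zonotopes, arXiv:2008.09732.
7. C. V. Rao, J. B. Rawlings, J. H. Lee, Constrained linear state estimation: a moving horizon approach, *Automatica* 37 (2001).
8. P. O. M. Scokaert, J. B. Rawlings, Constrained linear quadratic regulation, *IEEE Trans. Automat. Control* 43 (1998).
9. O. Barndorff-Nielsen, K. Pedersen, Sufficient data reduction and exponential families, *Math. Scand.* 22 (1968).
10. G. Sawitzki, Finite dimensional filter systems in discrete time, *Stochastics* 5 (1981).
11. G. Cormode, C. Dickens, D. P. Woodruff, Leveraging well-conditioned bases: streaming and distributed summaries in Minkowski $p$-norms, *Proc. ICML* (2018).
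12. L. El Ghaoui, V. Viallon, T. Rabbani, Safe feature elimination in sparse supervised learning, *Pacific J. Optim.* 8 (2012).
13. L. Lovász, B. Szegedy, Szemerédi's lemma for the analyst, *Geom. Funct. Anal.* 17 (2007).
14. P. Diaconis, M. Shahshahani, On nonlinear functions of linear combinations, *SIAM J. Sci. Statist. Comput.* 5 (1984).
15. P. J. Huber, Robust estimation of a location parameter, *Ann. Math. Statist.* 35 (1964).
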